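\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ev}{\mathrel{|}\joinrel\sim}
\newcommand{\notev}{\mathrel{|}\joinrel\not\sim}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\gd}{\delta}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\sbs}{\subseteq}
\newcommand{\RM}{\mathrm{RM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title{Representations of Preferential Inference\\ by Finitely Many Rational Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

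\begin{document}
\maketitle

\begin{abstract}
Georgatos showed that, over a compact supraclassical entailment with the deduction theorem, the rational inference relations are those generated by one total preorder of formulas of a certain kind or, equivalently, by one chain of sets of formulas. Under the same assumptions, we extend this theorem to the conclusions shared by $k$ such orderings, or $k$ chains, for every finite $k$. Rational Monotonicity is replaced by weaker rules, one for each finite graph that is not $k$-colourable. For two orderings a single rule, that of the pentagon, is enough. For three or more, no finite set of universal postulates is enough if the language has infinitely many inequivalent formulas. We also show that a preferential relation satisfying one pigeonhole rule, which is necessary for $k$ orderings, is generated by $O(k\log k)$ orderings. For the languages just mentioned, this bound is tight up to a constant factor.
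\end{abstract}

\section{Introduction}

The axiomatic study of nonmonotonic consequence (\cite{KLM90}, \cite{LM92}) has singled out two classes of relations:
\begin{itemize}
\item the \emph{preferential} inference relations, which obey a small set of Horn rules, and
\item the \emph{rational} inference relations, which also obey Rational Monotonicity.
\end{itemize}
The second class has a very concrete description. Building on the work of G\"ardenfors and Makinson \cite{GM94}, Georgatos \cite{Geo96} proved that a relation is rational iff it is generated by a \emph{rational ordering} of formulas, iff it is the \emph{ranked consequence operator} of a chain of sets of formulas. Thus Rational Monotonicity says that the reasoner has settled on one prioritization of her defaults.

Often she has not. She may consult several experts, or hesitate between several priorities, and accept only the conclusions on which they all agree. Her inference relation is then preferential, but it need not be rational. If any number of prioritizations is allowed, nothing more can be said, since every preferential relation is an intersection of rational ones \cite[Section~4]{LM92}. In this paper, we describe what lies between one prioritization and arbitrarily many.

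Earlier extensions of the representation of rational inference keep a single ordering and weaken the conditions on it. Partial entrenchments represent preferential inference \cite{Geo99}, and more general relations represent weaker systems \cite{Geo97}. Disjunctive Rationality was characterized in \cite{Fre93} and related to interval orders in \cite{Rot14}, \cite{BV21} and \cite{BV26}, and Negation Rationality was studied in \cite{FL96}. These results do not count prioritizations.

The work closest to ours comes from choice theory. A path independent choice function on a finite set collects the best elements of several \emph{linear} orders \cite{AM81}. Such functions correspond to convex geometries \cite{Kos99}, and by a theorem of Edelman and Saks \cite{ES88} the least number of linear orders is the width of an associated poset. Kopylov \cite{Kop22} studies and computes these minimal representations. Rational orderings, however, allow ties, and this changes the problem. For instance, classical entailment needs one rational ordering, but as many linear orders as there are worlds. Two questions therefore arise:
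\begin{itemize}
\item which postulates characterize the inference relations generated by $k$ rational orderings, in an arbitrary language?, and
\item can finitely many postulates do this, as they do for $k=1$?
\end{itemize}

We answer both, under the assumptions that \cite{Geo96} makes on the underlying entailment. We rewrite Rational Monotonicity as a rule about the two ends of an edge, and obtain a weaker rule $\RM(H)$ by replacing the edge with a finite graph $H$. A preferential relation is generated by $k$ orderings iff it satisfies $\RM(H)$ for every $H$ that is not $k$-colourable. For $k=1$ the edge suffices, and we have the theorem of \cite{Geo96}. For $k=2$ the pentagon suffices. For $k\geq3$, if there are infinitely many inequivalent formulas, no finite set of universal postulates suffices. Nevertheless, the rule of the complete graph on $k+1$ vertices always yields at most $k(1+\frac12+\dots+\frac1k)$ orderings, and for such languages the order $k\log k$ cannot be lowered.

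The paper is organized as follows. Section~\ref{sec:rules} recalls the theorem of \cite{Geo96} and introduces the new rules. Section~\ref{sec:families} contains the representation theorem. Section~\ref{sec:finite} determines when finitely many postulates suffice, and Section~\ref{sec:pigeon} treats the rules of complete graphs. Section~\ref{sec:conclusion} sums up. The proofs not given in the text are in the Appendix.

\section{Weakening Rational Monotonicity}
\label{sec:rules}

We adopt the setting of \cite{Geo96}. The language $\cl$ is closed under the Boolean connectives. The underlying entailment $\vdash$ is a consequence relation that contains classical propositional logic and satisfies compactness, the deduction theorem and disjunction in premises. Formulas modulo mutual entailment form a Boolean algebra $\cb$. We call $\cl$ \emph{logically infinite} if $\cb$ is infinite. The letter $k$ always denotes a positive integer.

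\begin{table}[t]
\caption{\label{table:rules}Rules for nonmonotonic inference}
\begin{center}
\small
\begin{tabular}{ll}
If $\ga\vdash\gb$, then $\ga\ev\gb$ & (Supraclassicality)\\
If $\ga\vdash\gb$, $\gb\vdash\ga$ and $\ga\ev\gc$, then $\gb\ev\gc$ & (Left Logical Equivalence)\\
If $\ga\ev\gb$ and $\gb\vdash\gc$, then $\ga\ev\gc$ & (Right Weakening)\\
If $\ga\ev\gb$ and $\ga\ev\gc$, then $\ga\ev\gb\land\gc$ & (And)\\
If $\ga\ev\gb$ and $\ga\land\gb\ev\gc$, then $\ga\ev\gc$ & (Cut)\\
If $\ga\ev\gb$ and $\ga\ev\gc$, then $\ga\land\gb\ev\gc$ & (Cautious Monotonicity)\\
If $\ga\ev\gc$ and $\gb\ev\gc$, then $\ga\lor\gb\ev\gc$ & (Or)\\[6pt]
If $\ga\ev\gc$ and $\ga\notev\neg\gb$, then $\ga\land\gb\ev\gc$ & (Rational Monotonicity)\\
If $\ga\lor\gb\ev\gc$, then $\ga\ev\gc$ or $\gb\ev\gc$ & (Disjunctive Rationality)\\
If $\ga\ev\bot$, then $\ga\vdash\bot$ & (Consistency Preservation)
\end{tabular}
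\end{center}
\end{table}

A binary relation $\ev$ on $\cl$ is \emph{preferential} if it satisfies the first seven rules of Table~\ref{table:rules}, and \emph{rational} if it satisfies the first eight. Its \emph{hard constraints} are the formulas $\neg\ga$ with $\ga\ev\bot$. A preferential relation respects equivalence on both sides, so we also regard it as a relation on $\cb$. The rules make sense on any Boolean algebra, with $\vdash$ read as its order, and they are inherited by restrictions to subalgebras.

\begin{definition}[\cite{GM94}, \cite{Geo96}]
A \emph{rational ordering} is a transitive relation $\leq$ on $\cl$ such that, for all $\ga$ and $\gb$, $\ga\vdash\gb$ implies $\ga\leq\gb$, and either $\ga\leq\ga\land\gb$ or $\gb\leq\ga\land\gb$. It is an \emph{expectation ordering} if all its greatest elements are theorems of $\vdash$. The relation $\mathbf C(\leq)$ consists of the pairs $(\ga,\gc)$ such that
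\begin{center}
$\neg\ga$ is a greatest element, or $\neg\ga<\gb$ and $\ga\land\gb\vdash\gc$ for some $\gb$.
\end{center}
The \emph{ranked consequence operator} of a chain $\{B_i\}_{i\in I}$ of sets of formulas consists of the pairs $(\ga,\gc)$ such that\footnote{We word the first clause so that inconsistent members of the chain play no role, as is intended in \cite{Geo96}.}
\begin{center}
$B_i\vdash\neg\ga$ for all $i$, or $B_i\nvdash\neg\ga$ and $B_i,\ga\vdash\gc$ for some $i$.
\end{center}
\end{definition}

\begin{theorem}[\cite{Geo96}]\label{thm:source}
A binary relation on $\cl$ is rational iff it equals $\mathbf C(\leq)$ for a rational ordering $\leq$, iff it is a ranked consequence operator. It is rational and satisfies Consistency Preservation iff it equals $\mathbf C(\leq)$ for an expectation ordering $\leq$.
\end{theorem}

\begin{definition}
The \emph{dimension} of a relation is the least $k$ such that it is an intersection of $k$ rational relations. If there is no such $k$, the dimension is infinite.
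\end{definition}

Repetitions are allowed, so the relations of dimension at most $k$ are exactly the intersections of $k$ rational relations.

An \emph{assertion} is a pair $(\ga,\gc)$ of formulas. It \emph{holds} if $\ga\ev\gc$, and it \emph{fails} otherwise. We need a condition which prevents two assertions from failing under the same prioritization.

\begin{definition}
The assertions $(\ga,\gc)$ and $(\gb,\gd)$ \emph{clash} in $\ev$ if
\[
\ga\lor\gb\ev(\ga\land\gc)\lor(\neg\ga\land\gd)
\qquad\text{or}\qquad
\ga\lor\gb\ev(\gb\land\gd)\lor(\neg\gb\land\gc).
\]
For a finite graph $H$, the rule $\RM(H)$ is the following:
\begin{quote}
If an assertion is attached to each vertex of $H$, and the assertions at adjacent vertices clash, then at least one of the assertions holds.
\end{quote}
\end{definition}

The attached assertions need not be distinct. Notice that assertions which clash in $\ev$ also clash in every relation containing $\ev$. We write $K_n$ for the complete graph and $C_n$ for the cycle on $n$ vertices.

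\begin{lemma}\label{lem:edge}
A preferential relation is rational iff it satisfies $\RM(K_2)$.
\end{lemma}

\begin{proof}
Let $\ev$ be rational and let $(\ga,\gc)$ and $(\gb,\gd)$ clash. By symmetry, assume $\ga\lor\gb\ev\theta$, where $\theta=(\ga\land\gc)\lor(\neg\ga\land\gd)$. If $\ga\lor\gb\notev\neg\ga$, Rational Monotonicity gives $\ga\ev\theta$. Then $\ga\ev\ga\land\theta$, so $\ga\ev\gc$. If $\ga\lor\gb\ev\neg\ga$, then And and Right Weakening give $\ga\lor\gb\ev\gb$ and $\ga\lor\gb\ev\gd$. Then $\gb\ev\gd$, by Cautious Monotonicity.

Conversely, assume $\RM(K_2)$ and let $\ga\ev\gc$. Then $\ga\ev(\ga\land\gb\land\gc)\lor\neg\gb$, which shows that $(\ga\land\gb,\gc)$ and $(\ga,\neg\gb)$ clash. Hence $\ga\land\gb\ev\gc$ or $\ga\ev\neg\gb$.
\end{proof}

\begin{proposition}\label{prop:sound}
A relation of dimension at most $k$ is preferential and satisfies $\RM(H)$ for every finite graph $H$ that is not $k$-colourable.
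\end{proposition}

\begin{proof}
Let $\ev$ be the intersection of the rational relations $\ev_1,\dots,\ev_k$. The first seven rules are preserved by intersections. Suppose that failing assertions are attached to the vertices of $H$ and that adjacent ones clash. Colour each vertex with an index $i$ such that its assertion fails in $\ev_i$. By Lemma~\ref{lem:edge}, adjacent vertices get different colours.
\end{proof}

\section{Preferential inference and families of orderings}
\label{sec:families}

For the converse of Proposition~\ref{prop:sound}, we must make many assertions fail in one rational relation, knowing only that they do not clash in pairs. We shall do this for a special set of assertions, whose clashes are governed by a poset. The use of a graph of conflicts is familiar from the dimension theory of orders and digraphs (see \cite{Cog82}).

\begin{definition}
Let $(Q,<)$ be a finite strict partial order, and put $D(q)=\{r:r<q\}$. The points $q$ and $r$ are \emph{tied} if $D(q)=D(r)$. The graph $G(Q)$ has vertex set $Q$, and two points are adjacent iff they are neither comparable nor tied.

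We call $Q$ a \emph{frame} for a preferential relation $\ev$ if there is a relation ``$q$ witnesses $d$'' between points and assertions such that:
\begin{itemize}
\item[(F1)] Every failing assertion has a witness.
\item[(F2)] There are failing assertions $d_q$, for $q\in Q$, such that $d_q$ and $d_r$ clash whenever $q$ and $r$ are adjacent.
\item[(F3)] For every independent set $I$ of $G(Q)$ there is a rational relation containing $\ev$, with the same hard constraints, in which every assertion witnessed by a point of $I$ fails.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item Every preferential relation on a finite Boolean algebra has a frame. Under Disjunctive Rationality, it has one in which the sets $D(q)$ form a chain.
\item If $\cl$ is logically infinite, every nonempty finite poset is a frame for some preferential relation on $\cl$.
\end{enumerate}
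\end{lemma}

The poset used for Part~1 is essentially the one of Edelman and Saks \cite{ES88}, that is, the poset of meet-irreducible closed sets of a convex geometry. For linear orders one colours its incomparability graph. The lemma says that, for rational orderings, the edges between tied points must be deleted first.

Recall that a \emph{homomorphism} of graphs is a map that sends adjacent vertices to adjacent vertices.

\begin{lemma}\label{lem:reading}
Let $Q$ be a frame for $\ev$.
\begin{enumerate}
\item $\ev$ violates $\RM(H)$ iff there is a homomorphism from $H$ to $G(Q)$.
\item $\ev$ has dimension at most $k$ iff $G(Q)$ is $k$-colourable. In that case the $k$ rational relations can be chosen with the same hard constraints as $\ev$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compact}
Let $\ev$ be a preferential relation on $\cl$ whose restriction to each finite subalgebra of $\cb$ has dimension at most $k$. Then $\ev$ is an intersection of $k$ rational relations, each with the same hard constraints as $\ev$.
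\end{lemma}

These lemmas give the representation theorem.

\begin{theorem}\label{thm:rep}
A relation on $\cl$ has dimension at most $k$ iff it is preferential and satisfies $\RM(H)$ for every finite graph $H$ that is not $k$-colourable. Moreover, the $k$ rational relations can then be chosen with the same hard constraints as the given relation.
\end{theorem}

So the experts need never disagree about what is impossible. In particular, by Theorem~\ref{thm:source}, a relation of dimension at most $k$ that satisfies Consistency Preservation is generated by $k$ expectation orderings.

\begin{example}
Let $Q$ consist of $k$ unrelated chains $u_i<z_i$. The points $z_i$ form a clique of $G(Q)$, and each chain is independent. If $\cl$ is logically infinite, Lemmas~\ref{lem:frames} and~\ref{lem:reading} give a relation of dimension exactly $k$, so the classes in Theorem~\ref{thm:rep} increase strictly with $k$. If $\cb$ is finite, the same lemmas show that these classes exhaust the preferential relations.
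\end{example}

\section{Finite sets of postulates}
\label{sec:finite}

Theorem~\ref{thm:rep} uses infinitely many rules. For $k=1$ they reduce to one, by Lemma~\ref{lem:edge}. For $k=2$ one would expect to need a rule for every odd cycle. However, the graphs $G(Q)$ are special.

\begin{lemma}\label{lem:odd}
If $G(Q)$ has no cycle of length $3$ or $5$, it is $2$-colourable.
\end{lemma}

\begin{theorem}\label{thm:two}
A relation on $\cl$ has dimension at most $2$ iff it is preferential and satisfies $\RM(C_5)$, that is:
\begin{quote}
If $(\ga_i,\gc_i)$ and $(\ga_{i+1},\gc_{i+1})$ clash for every $i$ modulo $5$, then $\ga_i\ev\gc_i$ for some $i$.
\end{quote}
\end{theorem}

The pentagon cannot be replaced by the triangle.

\begin{example}\label{ex:pentagon}
Let $Q=\{u,x,x',z,y,y'\}$, with the order generated by $u<z$, $z<y$, $z<y'$, $x<y$ and $x'<y'$. The points $u,x,x'$ are tied. The graph $G(Q)$ consists of the pentagon $z,x,y',y,x'$ and the isolated vertex $u$. A relation with this frame satisfies $\RM(K_3)$ and has dimension $3$.
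\end{example}

We now show that Theorem~\ref{thm:two} has no analogue for more orderings. By a \emph{postulate} we mean a universal one: a truth-functional combination of finitely many expressions $t\ev t'$ and $t\vdash t'$, where $t$ and $t'$ are Boolean terms in schematic letters. A relation satisfies the postulate if every substitution of formulas for the letters makes it true. The rules of Table~\ref{table:rules} and the rules $\RM(H)$ are all postulates.

\begin{lemma}\label{lem:long}
For all $k\geq3$ and $N\geq1$ there is a finite poset $Q$ such that $G(Q)$ is not $k$-colourable, while each of its subgraphs with at most $N$ vertices is.
\end{lemma}

\begin{theorem}\label{thm:three}
Let $\cl$ be logically infinite and $k\geq3$. There is no finite set of postulates such that the preferential relations on $\cl$ satisfying it are exactly those of dimension at most $k$.
\end{theorem}

The graph in Lemma~\ref{lem:long} passes an equality of colours along a long path, as in Haj\'os's classical construction. The step from large obstructions to the lack of a finite characterization is a standard one; see \cite{BN06} for an instance in belief revision.

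\section{Pigeonhole rules}
\label{sec:pigeon}

The simplest rule valid in dimension $k$ is $\RM(K_{k+1})$: among $k+1$ pairwise clashing assertions, one holds. We have seen that it does not in general yield $k$ orderings. It does yield a slightly larger number.

\begin{theorem}\label{thm:upper}
A preferential relation on $\cl$ that satisfies $\RM(K_{k+1})$ has dimension at most $k(1+\frac12+\dots+\frac1k)$. If it also satisfies Disjunctive Rationality, its dimension is at most $k$.
\end{theorem}

Together with Proposition~\ref{prop:sound}, this gives the following.

\begin{corollary}
A preferential relation on $\cl$ has finite dimension iff it satisfies $\RM(K_{k+1})$ for some $k$.
\end{corollary}

The first bound of Theorem~\ref{thm:upper} equals $1$ for $k=1$. It equals $3$ for $k=2$, and this is attained in Example~\ref{ex:pentagon}. For large $k$ it has the right order of growth.

\begin{theorem}\label{thm:lower}
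Let $\cl$ be logically infinite and $k\geq320$. Some preferential relation on $\cl$ satisfies $\RM(K_{k+1})$ and has dimension at least $\frac{k}{10}\lfloor\log_{64}(k/5)\rfloor$.
\end{theorem}

The proof of the upper bound combines Dilworth's theorem with random sampling of the kind used for the unique coverage problem \cite{DFHS08}. The proof of the lower bound controls cliques by a random chain, after Lubell \cite{Lub66}.

\section{Conclusion}
\label{sec:conclusion}

Applying Theorem~\ref{thm:source} to each of the $k$ rational relations, we can collect our results as follows.

\begin{theorem}
Let $\cl$ and $\vdash$ be as in Section~\ref{sec:rules}, let $\ev$ be a binary relation on $\cl$, and let $k\geq1$. The following are equivalent:
\begin{enumerate}
\item $\ev$ is preferential and satisfies $\RM(H)$ for every finite graph $H$ that is not $k$-colourable.
\item $\ev$ equals $\mathbf C(\leq_1)\cap\dots\cap\mathbf C(\leq_k)$ for some rational orderings $\leq_1,\dots,\leq_k$.
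\item $\ev$ is an intersection of $k$ ranked consequence operators.
\end{enumerate}
In the first condition, the single graph $K_2$ suffices if $k=1$, the single graph $C_5$ suffices if $k=2$, and the single graph $K_{k+1}$ suffices if $\ev$ satisfies Disjunctive Rationality. If $\cl$ is logically infinite, the class of relations so described is defined by finitely many postulates iff $k\leq2$.
\end{theorem}

Thus the number of prioritizations behind an inference relation can be read from the way its failing assertions clash in pairs. For $k=1$, the ordering is moreover unique \cite{Geo96}; we claim no uniqueness for $k\geq2$. We also leave open the best constant in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and whether finitely many postulates valid in dimension $k$ can force dimension $O(k)$.

\appendix
\section{Proofs}

We use two standard facts. First, let a subset $V$ of a finite set $W$ carry a strict partial order. Then the relation ``every minimal element of $A\cap V$ is in $B$'' between subsets $A,B$ of $W$ is preferential \cite{KLM90}, and it is rational if the order arranges $V$ in successive layers \cite{LM92}. Second, a finite poset whose largest antichain has $n$ elements is a union of $n$ chains (Dilworth's theorem \cite{Dil50}).

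We also note that $q<r$ implies $D(q)\subsetneq D(r)$. Hence two points are adjacent in $G(Q)$ whenever their sets of predecessors are incomparable under inclusion.

\begin{restated}{Lemma \ref{lem:frames}}
(1) A preferential relation on a finite Boolean algebra has a frame, in which the sets $D(q)$ form a chain if Disjunctive Rationality holds. (2) If $\cl$ is logically infinite, every nonempty finite poset is a frame for a preferential relation on $\cl$.
\end{restated}

\begin{proof}
For Part~1, identify the algebra with the power set of its set $W$ of atoms. By Supraclassicality, And and Right Weakening, for each $A\sbs W$ there is $c(A)\sbs A$ such that $A\ev B$ iff $c(A)\sbs B$. We have
\begin{align}
A\sbs B\quad&\text{implies}\quad c(B)\cap A\sbs c(A),\label{eq:her}\\
c(B)\sbs A\sbs B\quad&\text{implies}\quad c(A)=c(B).\label{eq:cum}
\end{align}
For \eqref{eq:her}, both $A$ and $B\setminus A$ have the consequence $c(A)\cup(W\setminus A)$, so $B$ has it too, by Or. Property \eqref{eq:cum} is Cut together with Cautious Monotonicity.

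\emph{The poset.} Let $Q$ be the set of pairs $(R,x)$ such that $x\in c(R)$ and $R$ is maximal under inclusion with this property. Put
\[
(S,y)<(R,x)\quad\text{iff}\quad R\sbs S\setminus\{y\}.
\]
This relation is transitive, and it is irreflexive because $x\in R$.

We claim that two points are tied iff they have the same first coordinate. One direction is clear. For the other, it is enough to show that
\[
W\setminus R=\{z:(S,z)<(R,x)\text{ for some }(S,z)\in Q\}.
\]
The right side is contained in the left by definition. Let $z\notin R$. If $z\notin c(R\cup\{z\})$, then \eqref{eq:cum} gives $c(R\cup\{z\})=c(R)\ni x$, against the maximality of $R$. So $z\in c(R\cup\{z\})$, and there is $(S,z)\in Q$ with $R\cup\{z\}\sbs S$. This point is below $(R,x)$, which proves the claim.

\emph{Condition (F1).} Say that $(R,x)$ witnesses $(A,B)$ if $A\sbs R$ and $x\in A\setminus B$. If $(A,B)$ fails, choose $x\in c(A)\setminus B$ and enlarge $A$ to a maximal $R$ with $x\in c(R)$. Then $(R,x)$ is a witness.

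\emph{Condition (F2).} Attach to $(R,x)$ the failing assertion $(R,W\setminus\{x\})$. Let $(R,x)$ and $(S,y)$ be adjacent. Then $R\neq S$, and by symmetry we may assume $S\nsubseteq R$. The maximality of $R$ gives $x\notin c(R\cup S)$. If $y\in c(R\cup S)$, the maximality of $S$ gives $R\sbs S$, and then $y\in R$, since $(S,y)$ is not below $(R,x)$. Therefore
\[
c(R\cup S)\sbs(R\setminus\{x\})\cup\bigl((W\setminus R)\setminus\{y\}\bigr),
\]
so the two assertions clash.

\emph{Condition (F3).} Let $I$ be independent. Any two of its points are comparable or have the same first coordinate. So the first coordinates occurring in $I$ form a chain $R_1\supsetneq\dots\supsetneq R_m$, where $m\geq0$. Put $R_{m+1}=\emptyset$ and $X_j=\{x:(R_j,x)\in I\}$. For $j\leq m$ we have $X_j\sbs c(R_j)$ and, by comparability, $R_{j+1}\sbs R_j\setminus X_j$.

Starting from $U=W$, we remove successive layers from $U$, in stages $j=1,\dots,m+1$. Stage $j$ begins with $R_j\sbs U$. As long as $c(U)\nsubseteq R_j$, remove the layer $c(U)\setminus R_j$. When this stops, $c(U)\sbs R_j\sbs U$, so $c(U)=c(R_j)$ by \eqref{eq:cum}. If $j\leq m$, we now remove the layer $X_j$, which leaves $R_{j+1}\sbs U$. Every layer is contained in $c(U)$ for the set $U$ from which it is removed, and the final $U$ has $c(U)=\emptyset$.

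Let $c'(A)$ be the intersection of $A$ with the first layer that meets $A$, or $\emptyset$ if there is none. The relation given by $A\ev' B$ iff $c'(A)\sbs B$ is rational. If the first layer meeting $A$ was removed from $U$, then $A\sbs U$, and \eqref{eq:her} gives $c'(A)\sbs c(U)\cap A\sbs c(A)$. If no layer meets $A$, then $A$ lies in the final $U$, and \eqref{eq:cum} gives $c(A)=\emptyset$. Hence $\ev'$ contains $\ev$ and has the same hard constraints. Finally, let $(R_j,x)\in I$ witness $(A,B)$. The layers before $X_j$ are disjoint from $R_j$, hence from $A$. So $x\in A\cap X_j=c'(A)$, and $(A,B)$ fails in $\ev'$.

\emph{Disjunctive Rationality.} Suppose that $(R,x),(S,y)\in Q$ and that neither of $R,S$ contains the other. By maximality, $R\cup S\ev W\setminus\{x,y\}$, although neither $R$ nor $S$ has this consequence. So under Disjunctive Rationality the first coordinates form a chain. Since $R\sbs S$ implies $D(S,y)\sbs D(R,x)$, so do the sets $D(q)$.

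For Part~2, let $Q$ be given, and consider on its power set the preferential relation for which $c(A)$ is the set of minimal elements of $A$. The points constructed in Part~1 are the pairs $(Q\setminus D(q),q)$. The pair of $q$ is below the pair of $r$ iff $D(q)\cup\{q\}\sbs D(r)$, that is, iff $q<r$. So $Q$ is a frame for this relation.

Since $\cb$ is infinite, it has pairwise disjoint nonzero elements $b_q$, for $q\in Q$. Choose an ultrafilter $F_q$ containing $b_q$ for each $q$, and put $\pi(a)=\{q:a\in F_q\}$. This is a homomorphism of $\cb$ onto the power set of $Q$. Inverse images under $\pi$ of preferential and rational relations are preferential and rational, respectively. Define $a\ev b$ iff $c(\pi(a))\sbs\pi(b)$, and let $q$ witness $(a,b)$ iff it witnesses $(\pi(a),\pi(b))$. Conditions (F1) and (F3) carry over by taking inverse images, and (F2) carries over because $\pi$ is onto.
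\end{proof}

\begin{restated}{Lemma \ref{lem:reading}}
Let $Q$ be a frame for $\ev$. (1) $\RM(H)$ is violated iff $H$ has a homomorphism to $G(Q)$. (2) The dimension is at most $k$ iff $G(Q)$ is $k$-colourable, and then the hard constraints can be kept.
\end{restated}

\begin{proof}
If $f$ is a homomorphism from $H$ to $G(Q)$, the assertions $d_{f(v)}$ of (F2) violate $\RM(H)$. Conversely, given a violation, send each vertex to a witness of its assertion. Suppose the images of two adjacent vertices were equal or nonadjacent. By (F3), their assertions would both fail in a rational relation containing $\ev$. They clash in that relation, which contradicts Lemma~\ref{lem:edge}.

If $G(Q)$ is $k$-colourable, apply (F3) to each of the $k$ colour classes. The resulting relations contain $\ev$ and have its hard constraints, and by (F1) their intersection is $\ev$. Conversely, Part~1 shows that $\ev$ violates $\RM(G(Q))$. So if its dimension is at most $k$, then $G(Q)$ is $k$-colourable, by Proposition~\ref{prop:sound}.
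\end{proof}

\begin{restated}{Lemma \ref{lem:compact}}
If all restrictions of a preferential relation $\ev$ to finite subalgebras have dimension at most $k$, then $\ev$ is an intersection of $k$ rational relations with the same hard constraints as $\ev$.
\end{restated}

\begin{proof}
Take a propositional variable for each statement $a\ev_i b$, where $a,b\in\cb$ and $1\leq i\leq k$. Consider the following requirements:
\begin{itemize}
\item each instance of the eight rules of rational inference, for each $\ev_i$;
\item for each $a,b$, that $a\ev_i b$ holds for all $i$ iff $a\ev b$;
\item for each $a,i$, that $a\ev_i\bot$ iff $a\ev\bot$.
\end{itemize}
Each is a propositional formula in these variables. Finitely many of them mention only elements of one finite subalgebra, so they are jointly satisfiable, by Lemmas~\ref{lem:frames} and~\ref{lem:reading}. By propositional compactness, all of them are.
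\end{proof}

\begin{restated}{Theorem \ref{thm:rep}}
A relation has dimension at most $k$ iff it is preferential and satisfies $\RM(H)$ whenever $H$ is not $k$-colourable. The hard constraints can then be kept.
\end{restated}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, restrict the relation to a finite subalgebra, and let $Q$ be a frame for the restriction. By (F2), the relation violates $\RM(G(Q))$. Hence $G(Q)$ is $k$-colourable, and the restriction has dimension at most $k$, by Lemma~\ref{lem:reading}. Now apply Lemma~\ref{lem:compact}.
\end{proof}

\begin{restated}{Lemma \ref{lem:odd}}
If $G(Q)$ has no cycle of length $3$ or $5$, it is $2$-colourable.
\end{restated}

\begin{proof}
Otherwise, let $v_0,\dots,v_{n-1}$ be a shortest odd cycle. It has no chords, and $n\geq7$.

Suppose that no two of its vertices are tied. Then two of them are adjacent iff they are incomparable, so they include no antichain of size three. By Dilworth's theorem they are covered by two chains. This is a $2$-colouring of an odd cycle, which is impossible.

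So two vertices are tied. They are not adjacent, and after renumbering they are $v_0$ and $v_j$, with $2\leq j\leq(n-1)/2$. Put $y=v_{n-1}$ and $y'=v_{j+1}$. As $3\leq j+1\leq n-3$, the four vertices $y,v_0,v_j,y'$ are distinct, and the only edges among them are $yv_0$ and $v_jy'$.

The point $y$ is not tied with $v_0$, hence not with $v_j$. So it is comparable with $v_j$. If $y<v_j$, the tie would give $y<v_0$. Therefore $v_j<y$. In the same way, $v_0<y'$. It follows that $v_j\in D(y)\setminus D(y')$ and $v_0\in D(y')\setminus D(y)$. Thus $y$ and $y'$ are adjacent, a contradiction.
\end{proof}

\begin{restated}{Theorem \ref{thm:two}}
A relation has dimension at most $2$ iff it is preferential and satisfies $\RM(C_5)$.
\end{restated}

\begin{proof}
Necessity follows from Proposition~\ref{prop:sound}. For sufficiency, let $Q$ be a frame for the restriction to a finite subalgebra. By Lemma~\ref{lem:reading}, there is no homomorphism from $C_5$ to $G(Q)$. Since $C_5$ has a homomorphism to the triangle, $G(Q)$ has no cycle of length $3$ or $5$. Now apply Lemmas~\ref{lem:odd}, \ref{lem:reading} and~\ref{lem:compact}.
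\end{proof}

\begin{restated}{Lemma \ref{lem:long}}
For $k\geq3$ and $N\geq1$, some $G(Q)$ is not $k$-colourable, although all its subgraphs with at most $N$ vertices are.
\end{restated}

\begin{proof}
First let $k=3$, and put $n=N+2$. The poset has the rows
\begin{align*}
\Lambda_0&=\{e_0,e_1,e_2\}, & \Lambda_1&=\{v,x_1,y_1,w_1\},\\
\Lambda_i&=\{x_i,y_i,w_i\}\quad(2\leq i\leq n), & \Lambda_{n+1}&=\{t_0,t_1,t_2\}.
\end{align*}
Every point of $\Lambda_i$ is below every point of $\Lambda_j$ if $j\geq i+2$. The remaining comparisons are between consecutive rows:
\begin{itemize}
\item $e_0<v$; \ $e_1<x_1,y_1$; \ $e_2<w_1$;
\item $v$ is below all of $\Lambda_2$, and $w_i$ is below all of $\Lambda_{i+1}$, for $1\leq i\leq n$;
\item $x_i<x_{i+1},y_{i+1}$ and $y_i<w_{i+1}$, for $1\leq i<n$;
\item $x_n<t_0$ and $y_n<t_1$.
\end{itemize}
This relation is transitive, since two successive comparisons rise by at least two rows. Each point outside $\Lambda_0$ has a predecessor in the preceding row, so points in different rows are not tied. The only ties are those within $\Lambda_0$ and those between $x_i$ and $y_i$. The edges of $G(Q)$ are therefore:
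\begin{itemize}
\item within rows: $w_ix_i$ and $w_iy_i$ for $1\leq i\leq n$; \ $vx_1$, $vy_1$, $vw_1$; \ the triangle $t_0t_1t_2$;
\item from $e_0$ to $x_1,y_1,w_1$; \ from $e_1$ to $v,w_1$; \ from $e_2$ to $v,x_1,y_1$;
\item $y_ix_{i+1}$, $y_iy_{i+1}$ and $x_iw_{i+1}$, for $1\leq i<n$;
\item $y_nt_0$, $x_nt_1$, $x_nt_2$ and $y_nt_2$.
\end{itemize}

Suppose there is a $3$-colouring. Both $x_1$ and $y_1$ are adjacent to both ends of the edge $vw_1$, so they have the same colour. If $x_i$ and $y_i$ have the same colour, then no point of $\Lambda_{i+1}$ has it. For $i<n$, the points $x_{i+1}$ and $y_{i+1}$ must also avoid the colour of $w_{i+1}$, so they too have the same colour. By induction, only two colours are left for the triangle $\Lambda_{n+1}$, a contradiction.

On the other hand, the rows $\Lambda_0,\dots,\Lambda_n$ are properly coloured by
\[
e_s\mapsto s,\qquad v\mapsto0,\qquad x_i,y_i\mapsto i,\qquad w_i\mapsto i+1\pmod 3.
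\]
The rows $\Lambda_2,\dots,\Lambda_{n+1}$ are properly coloured by
\[
t_s\mapsto s,\qquad x_i\mapsto0,\qquad
(y_i,w_i)\mapsto\begin{cases}(1,2)&\text{if $n-i$ is even,}\\(2,1)&\text{if $n-i$ is odd.}\end{cases}
\]
A set of at most $N$ points misses one of the $N+1$ rows $\Lambda_2,\dots,\Lambda_n$. No edge jumps over a row. So we can use the first colouring below the missing row and the second above it.

For $k>3$, add $k-3$ chains $u_s<z_s$, unrelated to each other and to the old points. The edges between old points do not change. Each $z_s$ is adjacent to every other point except $u_s$, so the graph is not $k$-colourable. In a subgraph with at most $N$ vertices, use three colours for the old points and one more for each new chain.
\end{proof}

\begin{restated}{Theorem \ref{thm:three}}
If $\cl$ is logically infinite and $k\geq3$, no finite set of postulates defines dimension at most $k$ among the preferential relations on $\cl$.
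\end{restated}

\begin{proof}
Suppose that $\Sigma$ is such a set. Let $N\geq1$ bound the number of expressions $t\ev t'$ in each member of $\Sigma$. Take $Q$ from Lemma~\ref{lem:long} and, by Lemma~\ref{lem:frames}, a preferential relation $\ev$ on $\cl$ with frame $Q$. Its dimension exceeds $k$, by Lemma~\ref{lem:reading}. So it falsifies an instance of a member of $\Sigma$.

Choose a witness for each failing assertion mentioned in that instance. These at most $N$ points are covered by $k$ independent sets. Apply (F3) to these sets, and let $\ev'$ be the intersection of the $k$ resulting relations. The assertions of the instance that hold in $\ev$ hold in $\ev'$, since $\ev'$ contains $\ev$. Those that fail in $\ev$ fail in $\ev'$, by the choice of the witnesses. So $\ev'$ falsifies the same instance. But $\ev'$ is preferential and has dimension at most $k$, a contradiction.
\end{proof}

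\begin{restated}{Theorem \ref{thm:upper}}
A preferential relation satisfying $\RM(K_{k+1})$ has dimension at most $k(1+\frac12+\dots+\frac1k)$, and at most $k$ under Disjunctive Rationality.
\end{restated}

\begin{proof}
Let $Q$ be the frame given by Lemma~\ref{lem:frames} for the restriction to a finite subalgebra. By Lemma~\ref{lem:reading}, the cliques of $G(Q)$ have at most $k$ points. By Lemmas~\ref{lem:reading} and~\ref{lem:compact}, it is enough to prove the stated bounds for the chromatic number of $G(Q)$. We may assume $Q\neq\emptyset$.

Being tied is an equivalence relation. For a class $T$, write $D(T)$ for the common set of predecessors of its points. Put $T\prec T'$ iff $T\sbs D(T')$. This is a strict partial order on classes, and the union of a $\prec$-chain is independent in $G(Q)$. Let $\ca$ be a largest $\prec$-antichain. By Dilworth's theorem, $G(Q)$ is $|\ca|$-colourable. It remains to bound $|\ca|$.

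Let $M$ be the set of $T\in\ca$ for which $D(T)$ is maximal under inclusion among the classes of $\ca$, and let $m=|M|$. Say that $U\in M$ \emph{covers} $T\in\ca$ if $D(T)\sbs D(U)$. Every class of $\ca$ is covered by some member of $M$. For $M'\sbs M$, let $E(M')$ be the set of classes of $\ca$ covered by exactly one member of $M'$.

We claim that $|E(M')|\leq k$. For $T\in E(M')$, let $U_T$ be the member of $M'$ that covers it. Since $T\nprec U_T$, we can choose $x_T\in T\setminus D(U_T)$. Suppose $x_T<x_{T'}$ for some $T,T'\in E(M')$. Then $D(T)\sbs D(T')\sbs D(U_{T'})$, so $U_{T'}=U_T$. Hence $x_T\in D(T')\sbs D(U_T)$, against the choice of $x_T$. So the points $x_T$ are pairwise incomparable. They lie in different classes, so they form a clique, and the claim follows. In particular $m\leq k$, because $M\sbs E(M)$.

List $M$ in a uniformly random order, and let $M_j$ be the set of its first $j$ members. For $T\in\ca$, let $j(T)$ be the position of the first member that covers $T$. Then $j(T)=j$ iff $T\in E(M_j)$ and the member of $M_j$ covering $T$ comes last in $M_j$. Given the set $M_j$, each of its members is equally likely to come last. So $\Pr[j(T)=j]=\frac1j\Pr[T\in E(M_j)]$. Summing over $T$ and $j$, we get
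\[
|\ca|=\sum_{j=1}^m\frac1j\,\mathbb E\,|E(M_j)|\leq k\sum_{j=1}^m\frac1j .
\]
As $m\leq k$, this is the first bound. Under Disjunctive Rationality the sets $D(T)$ form a chain, so $m=1$, which gives the second.
\end{proof}

\begin{restated}{Theorem \ref{thm:lower}}
If $\cl$ is logically infinite and $k\geq320$, some preferential relation on $\cl$ satisfies $\RM(K_{k+1})$ and has dimension at least $\frac{k}{10}\lfloor\log_{64}(k/5)\rfloor$.
\end{restated}

\begin{proof}
Put $h=\lfloor\log_{64}(k/5)\rfloor\geq1$. By Bertrand's postulate, there is a prime $p$ with $(k-2)/4<p\leq(k-1)/2$. Then $p>k/5\geq64^h$ and $2p+1\leq k$. By Lemmas~\ref{lem:frames} and~\ref{lem:reading}, it is enough to find a poset $Q$ such that the cliques of $G(Q)$ have at most $2p+1$ points and every colouring uses at least $hp/2$ colours.

\emph{The poset.} Call the numbers $1,\dots,2h$ \emph{types}. Choose $g_1,\dots,g_{2h}\in\mathbb Z_p$ so that any two distinct multisets of types of the same size $s\leq h$ give distinct sums of the corresponding $g_t$. Such a choice exists. Indeed, there are $\binom{3h}{h}\leq8^h$ multisets of size at most $h$, hence fewer than $p$ pairs of them. Since $h<p$, equality of the sums for one pair is a nontrivial linear equation over $\mathbb Z_p$, and a uniformly random choice satisfies it with probability $1/p$.

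A \emph{node} of \emph{level} $i$ is a pair $(v,i)$ with $v\in\mathbb Z_p$ and $0\leq i\leq h$. For $i<h$, a \emph{step of type $t$} leads from $(v,i)$ to $(v+g_t,i+1)$. By the choice of the $g_t$, all paths from a node $a$ to a node $b$ use the same set of types. If there is such a path, call this set $\sigma(a,b)$. Its size is at most the difference of the levels.

The points of $Q$ are the pairs $(a,J)$, where $a$ is a node and $J$ is a set of exactly $h$ types. We say that $(a,J)$ lies \emph{over} $a$. Put
\[
(a,J)<(b,J')\quad\text{iff}\quad\text{there is a path from $a$ to $b$ and }\sigma(a,b)\nsubseteq J.
\]
This is irreflexive, since $\sigma(a,a)=\emptyset$. It is transitive, since extending a path can only enlarge its set of types.

Points over the same node are tied, and so are all points of level $0$. There are no other ties. To see this, let $b\neq b'$, where the level of $b$ is positive and at least that of $b'$. Let $a$ be the node with a step of type $1$ to $b$. Any nonempty path from $a$ to $b'$ is a single step, of a unique type $t\neq1$. Choose $J$ so that it omits $1$ and contains $t$, if there is such a $t$. Then $(a,J)$ is below the points over $b$ and not below those over $b'$.

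\emph{Cliques.} A clique has at most one point of level $0$ and at most one point over each node. Let $Z$ be the set of nodes $a$ of positive level over which it has a point, say $(a,J_a)$. Start at a uniformly random node of level $0$ and take $h$ steps of independent, uniformly random types. Each node is visited with probability $1/p$.

Suppose the walk visits $a\in Z$. If its next step has a type outside $J_a$, then $(a,J_a)$ is below all points over later nodes of the walk, so none of those nodes is in $Z$. Such a step has probability $1/2$, and if $a$ has level $h$ there are no later nodes at all. So, with probability at least $1/(2p)$, the node $a$ is the last node of $Z$ on the walk. These events are disjoint for different $a$. Hence $|Z|\leq2p$, and the clique has at most $2p+1$ points.

\emph{Colourings.} Fix a colouring with $\chi$ colours, and consider only the $hp$ nodes of positive level. A colour \emph{occupies} a node if some point over the node has that colour. Two points of the same colour over distinct nodes are not tied, so they are comparable. Hence the nodes occupied by a colour $\kappa$ have distinct levels and lie along a path. If $a$ is one of them, other than the last, let $a_\kappa$ be the next one, and let $\ell(a,\kappa)$ be the difference of their levels. For each colour these differences add up to at most $h$. So the sum of all the $\ell(a,\kappa)$ is at most $\chi h$.

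At least $hp-\chi$ nodes are not the last node of any colour. Let $a$ be such a node, and suppose that $\sum_\kappa\ell(a,\kappa)\leq h$, where $\kappa$ ranges over the colours occupying $a$. Then some set $J$ of $h$ types contains all the sets $\sigma(a,a_\kappa)$. Let $\kappa$ be the colour of $(a,J)$. This point must be below a point over $a_\kappa$, which contradicts $\sigma(a,a_\kappa)\sbs J$. So $\sum_\kappa\ell(a,\kappa)>h$ for each such node. Therefore $(hp-\chi)h\leq\chi h$, that is, $\chi\geq hp/2$.
\end{proof}

\end{document}
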